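\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F_2}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\check H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On the number of deep local minimizers of regularized and\\ trust region subproblems with several norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$-regularized subproblem and the trust region subproblem have at most one local non-global minimizer, whatever the dimension. When the model involves $m\ge2$ different norms, as in the Celis--Dennis--Tapia subproblem, the number of local minimizers is unbounded. In this paper, we show that a dimension-free theorem survives once the depth of the minimizers is taken into account. For bounded data, a quadratic function with $m$ regularization terms of any order $p>2$, or with $m$ ellipsoidal constraints, has at most $\eps^{-(m-1)/2}\log^{O(1)}(1/\eps)$ wells of depth $\eps$, uniformly in the number of variables. A fixed number of linear inequality constraints does not change the exponent, and we prove that the exponent is sharp for every $m$ and $p$. In particular, for two norms, the barriers around all the local non-global minimizers add up to at most a constant independent of the dimension.
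\end{abstract}

\section{Introduction}

Second order methods for smooth optimization compute their steps from a quadratic model
\[
f(x)=\tfrac12x^THx+c^Tx,\qquad x\in\R^n,
\]
where $H$ may be indefinite, and use a norm to keep the step under control. The trust region subproblem (TRS) bounds $\|x\|$. The $p$-regularized subproblem (p-RS) adds $\frac\sigma p\|x\|^p$ with $p>2$, the case $p=3$ being the cubic regularization \cite{NP}. One norm is not always enough. Groups of variables may need separate weights, and the Celis--Dennis--Tapia (CDT) subproblem \cite{CDT} uses a second norm to control the linearized constraints. We therefore consider, for $2<p<\infty$,
\[
({\rm P}_p)\qquad \min\Big\{g(x)=f(x)+\frac1p\sum_{i=1}^m\|A_ix-b_i\|^p\ \Big|\ a_k^Tx\le1,\ k=1,\ldots,l\Big\},
\]
where the weights have been absorbed into $A_i$ and $b_i$, together with its limiting case
\[
({\rm P}_\infty)\qquad \min\big\{g(x)=f(x)\ \big|\ \|A_ix-b_i\|\le1,\ i=1,\ldots,m;\ a_k^Tx\le1,\ k=1,\ldots,l\big\}.
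\]
The CDT subproblem is $({\rm P}_\infty)$ with $m=2$ and $l=0$.

The case of one norm is well understood. Mart\'{\i}nez \cite{Mar} proved that (TRS) has at most one local non-global minimizer. Hsia, Sheu and Yuan \cite{HSY} proved the same for (p-RS) with any $p>2$, and applied it to problems with linear constraints. For one jointly definite quadratic constraint, Ai, Zhang and Yuan \cite{AZY} obtained the bound two. The strength of these results is that they do not depend on $n$. The general bounds for several quadratics do depend on $n$. A generic problem with $m$ active quadratic constraints has $2^m\binom nm$ complex critical points \cite{NR}, and the Betti numbers of sets defined by a fixed number of quadrics are polynomial in $n$ \cite{Bar,Ler}. Pasechnik and Shapiro asked whether the number of components of an intersection of a fixed number of quadrics is bounded independently of $n$. Degtyarev, Itenberg and Kharlamov \cite{DIK} showed that it is not, already for three quadrics. Further examples with many local non-global minimizers appear in \cite{SLX,SXL}.

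We show that independence of the dimension is restored if one counts only the minimizers that are hard to leave. Let $\underline x$ be feasible, and let $W$ be the connected component containing $\underline x$ of the set
\[
\{x\ \mbox{feasible}\mid g(x)<g(\underline x)+\eps\}.
\]
We call $W$ an \emph{$\eps$-well} if $\underline x$ minimizes $g$ on $W$. Then $\underline x$ is a local minimizer, and every feasible path from $\underline x$ to a better point has to climb by at least $\eps$. If two $\eps$-wells meet, one contains the other, so they have the same minimum value and coincide. A connected set of minimizers is thus counted once.

Since depth changes with scaling, the data have to be normalized. For a number $\beta\ge1$, we assume throughout that
\begin{equation}\label{norm}
\sum_{i=1}^mA_i^TA_i=I,\qquad \|H\|,\ \|c\|,\ \|a_k\|,\ \|b_i\|\le\beta,\qquad
\|b_i\|\le1-\frac1\beta\ \mbox{ if }p=\infty .
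\end{equation}
Any strictly feasible instance in which the $A_i$ have no common null vector takes this form, for some $\beta$, after an affine change of variables. Let $N(\eps)$ be the supremum of the number of $\eps$-wells over \emph{all dimensions $n$} and all data satisfying (\ref{norm}). It is not obvious that $N(\eps)$ is finite. Our main results, for $m\ge2$, $l\ge0$ and $2<p\le\infty$, are the following.

\begin{itemize}
\item Theorem \ref{thm:ritz}: Up to logarithmic factors, $\delta^{-(m-1)/2}$ regions cover the multipliers in such a way that, on each region, one subspace of polylogarithmic dimension reproduces the lowest eigenvalues of the homogenized Lagrangian within $O(\delta)$.
\item Theorem \ref{thm:upper} ({\it cf.} \cite{Mar} and Theorem 4 in \cite{HSY} for one norm): For $0<\eps\le\frac12$,
\[
N(\eps)\le C\,\eps^{-\frac{m-1}2}\log^\kappa\frac1\eps ,
\]
where $C$ depends only on $m,l,p,\beta$, and $\kappa$ only on $m,l$.
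\item Corollary \ref{cor:sum}: For $m=2$, the sum of the barriers of all the local non-global minimizers is bounded independently of $n$.
\item Theorem \ref{thm:lower}: For $\beta\ge\beta_0(m,p)$ and small $\eps$, we have $N(\eps)\ge C^{-1}\eps^{-\frac{m-1}2}$, even with diagonal matrices.
\end{itemize}
Each additional norm therefore costs a factor $\eps^{-1/2}$. The exponent vanishes at $m=1$, in agreement with \cite{HSY,Mar}. To our knowledge, no dimension-free bound was previously available for $m\ge2$.

The proof borrows from several sources. The passage from quadrics to the inertia of their linear combinations is Agrachev's spectral sequence \cite{Ag}; see also \cite{DIK,Ler}. Counting only deep features, and the subadditivity of such counts, follow the coarse nodal count of Buhovsky et al.\ \cite{BP}. Their estimates for smooth functions have an exponent proportional to the dimension of the domain. Our covering lemma is a version of the economical coverings of convex bodies in \cite{AFM}, proved here with the log-Laplace transform studied in \cite{BE}. Expanding a parametric inverse to obtain a reduced basis is standard in model reduction \cite{CD}. The new step is Theorem \ref{thm:ritz}, which allows these tools to be combined with no dependence on $n$.

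{\bf Notations.} We put $d=m-1$ and $r=m+l$. The norm $\|\cdot\|$ is the Euclidean or the spectral norm. The eigenvalues of a symmetric matrix $M$ are $\alpha_1(M)\le\alpha_2(M)\le\cdots$, and $M|_U$ is its orthogonal compression to a subspace $U$. The letter $C$ denotes positive constants depending only on $m,l,p,\beta$, and $\kappa$ denotes exponents depending only on $m,l$. Their values may change from line to line.

\section{Reduction to Subspaces of Small Dimension}

Define $\varphi(\lambda)=\frac{p-2}{2p}\lambda^{p/(p-2)}$ for $p<\infty$, and $\varphi(\lambda)=\lambda/2$ for $p=\infty$. This function is convex. For $p<\infty$, the maximum of $\frac\lambda2\|y\|^2-\varphi(\lambda)$ over $\lambda\ge0$ is $\frac1p\|y\|^p$, and it is attained at $\lambda=\|y\|^{p-2}$. Both problems therefore have the Lagrangian
\[
L(\lambda,x)=f(x)+\sum_{i=1}^m\Big(\frac{\lambda_i}2\|A_ix-b_i\|^2-\varphi(\lambda_i)\Big)+\sum_{k=1}^l\lambda_{m+k}(a_k^Tx-1),
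\]
which is quadratic in $x$ and concave in $\lambda\in\R^r_+$. We first confine the multipliers to a box $\Lambda=[0,\bar\lambda]^r$. Let
\[
G(x)=\max_{\lambda\in\Lambda}L(\lambda,x).
\]

\begin{lem}\label{lem:pen}
There are constants $R,\bar\lambda$, depending only on $m,l,p,\beta$, with the following property. If the problem has $N$ distinct $\eps$-wells with $\eps\le1$, then there are disjoint open sets $W_1,\ldots,W_N$ in the ball $\|x\|<R$ and points $x_i\in W_i$ such that
\begin{equation}\label{wells}
G\ge G(x_i)\ \mbox{ on }W_i,\qquad G\ge G(x_i)+\eps\ \mbox{ on }\partial W_i .
\end{equation}
\end{lem}
\begin{proof}
All the local minimizers lie in a ball $\|x\|\le R_0$ with $R_0\le C$. For $p=\infty$, the feasible set lies in the ball of radius $R_0=2\sqrt m$. For $p<\infty$, the origin is feasible, so a local minimizer satisfies $x^T\nabla g(x)\le0$, whereas (\ref{norm}) gives $x^T\nabla g(x)\ge C^{-1}\|x\|^p-C(1+\|x\|^2)$. Let $t_0\le C$ be a bound for $|g|$ on this ball.

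For $p<\infty$, choose $R>R_0$ with $g>t_0+1$ on the sphere $\|x\|=R$, and take $\bar\lambda\ge(R+\beta)^{p-2}$. For $p=\infty$, let $R=2R_0$. In both cases, for $\|x\|\le R$, the difference $G(x)-g(x)$ is $\bar\lambda$ times the sum of the violations $(a_k^Tx-1)_+$ and, if $p=\infty$, $\frac12(\|A_ix-b_i\|^2-1)_+$.

Let $\gamma(x)$ be the least $\gamma\ge1$ for which $x/\gamma$ is feasible, and put $\pi(x)=x/\gamma(x)$. This is a continuous retraction onto the feasible set. If $\gamma(x)>1$, some constraint is active at $\pi(x)$. By convexity and (\ref{norm}), its violation at $x$ is at least $(\gamma(x)-1)/\beta$. Moreover, $\|x-\pi(x)\|\le R(\gamma(x)-1)$, and $g$ is $C$-Lipschitz on the ball of radius $R$. So, for a large enough constant $\bar\lambda$,
\[
G(x)\ge g(\pi(x))\ \mbox{ if }\|x\|\le R,\qquad G(x)>t_0+1\ \mbox{ if }\|x\|=R .
\]

Let $x_i$ minimize $g$ on the $i$th well, so that $G(x_i)=g(x_i)$. Let $W_i$ be the component of $\{\|x\|<R,\ G(x)<g(x_i)+\eps\}$ containing $x_i$. Its boundary misses the sphere, so $G=G(x_i)+\eps$ on $\partial W_i$. The connected set $\pi(W_i)$ lies in the $i$th well. Hence the $W_i$ are disjoint, and $G\ge g\circ\pi\ge g(x_i)$ on $W_i$.
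\end{proof}

Next we homogenize. For $X=(1,x)$, we have $2(L(\lambda,x)-t)=X^TM(\lambda,t)X$ with
\begin{equation}\label{M}
M(\lambda,t)=\begin{bmatrix}\tau&c(\lambda)^T\\ c(\lambda)&H_s+\lambda_mI\end{bmatrix},\qquad
H_s=H+\sum_{i=1}^ds_iA_i^TA_i,\qquad s_i=s_i(\lambda)=\lambda_i-\lambda_m,
\end{equation}
where
\[
c(\lambda)=c-\sum_{i=1}^m\lambda_iA_i^Tb_i+\sum_{k=1}^l\lambda_{m+k}a_k,\qquad
\tau=\sum_{i=1}^m\big(\lambda_i\|b_i\|^2-2\varphi(\lambda_i)\big)-2\sum_{k=1}^l\lambda_{m+k}-2t .
\]
The eigenvectors of the lower right block depend only on the $d=m-1$ parameters $s\in B=[-\bar\lambda,\bar\lambda]^d$. This is the origin of the exponent in our bound. The following lemma provides the regions into which $B$ will be divided.

\begin{lem}\label{lem:cover}
Let $K:\R^d\to\R$ be convex and $C$-Lipschitz, and let $0<\delta\le\frac12$. Then $B$ is covered by at most $C(\delta^{-1}\log\delta^{-1})^{d/2}$ closed ellipsoids $s_\nu+E_\nu$ with centers $s_\nu\in B$, each meeting at most $C$ others, such that
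\begin{equation}\label{second}
K(s_\nu+h)+K(s_\nu-h)-2K(s_\nu)\le\delta,\qquad\forall h\in2E_\nu .
\end{equation}
\end{lem}
\begin{proof}
Put $\hat K(s)=K(s)-K(0)+\frac12\|s\|^2$. It suffices to prove (\ref{second}) for $\hat K$. The conjugate $\hat K^*$ has a $1$-Lipschitz gradient and satisfies $\hat K^*(y)\ge\frac12(\|y\|-C)_+^2$. For $0<\eta\le\frac12$, define
\[
F(s)=\frac12\|s\|^2+\log\int_{\R^d}\exp\frac{y^Ts-\hat K^*(y)}\eta\,dy .
\]
The function $D_s(y)=\hat K(s)+\hat K^*(y)-y^Ts$ satisfies $0\le D_s(y)\le\frac12\|y-y_s\|^2$ for $y_s\in\partial\hat K(s)$. For $s$ within distance $2$ of $B$, it follows that
\[
(2\pi\eta)^{d/2}\le\int e^{-D_s/\eta}\,dy\le\int e^{-D_s}\,dy\le C,
\]
and hence
\begin{equation}\label{smooth}
|\eta F(s)-\hat K(s)|\le C\eta\log\eta^{-1}.
\end{equation}
By convexity, $\|\nabla F\|\le C/\eta$ on the set $B'$ of points within distance $1$ of $B$.

The second and third derivatives of the logarithmic term in a direction $h$ are the central moments of $h^Ty/\eta$ under a log-concave density. A centered log-concave random variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ \cite{BE}. So $F$ is self-concordant. With $\|h\|_s^2=h^T\nabla^2F(s)h\ge\|h\|^2$, this gives \cite[Theorem 2.1.1]{NN}
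\begin{equation}\label{dikin}
(1-\|h\|_s)\,\|\cdot\|_s\le\|\cdot\|_{s+h}\le(1-\|h\|_s)^{-1}\|\cdot\|_s\qquad\mbox{if }\|h\|_s<1 .
\end{equation}

Consider points $s_\nu\in B$ whose ellipsoids $\{s\mid\|s-s_\nu\|_{s_\nu}\le\frac1{20}\}\subset B'$ are pairwise disjoint. By (\ref{dikin}), the integral of $(\det\nabla^2F)^{1/2}$ over each of them is at least $C^{-1}$. Since $\nabla F$ is injective, the Cauchy--Schwarz inequality yields
\[
\int_{B'}(\det\nabla^2F)^{1/2}\le\big({\rm vol}\,B'\cdot{\rm vol}\,\nabla F(B')\big)^{1/2}\le C\eta^{-d/2}.
\]
There are thus at most $C\eta^{-d/2}$ such points. Take a maximal family, and let $E_\nu=\{h\mid\|h\|_{s_\nu}\le\frac18\}$. By maximality and (\ref{dikin}), every $s\in B$ satisfies $\|s-s_\nu\|_{s_\nu}\le\frac1{20}+\frac1{20}(\frac{20}{19})^2<\frac18$ for some $\nu$. So the sets $s_\nu+E_\nu$ cover $B$. If two of them meet, the norms at their centers agree within a factor $(\frac87)^2$. Comparing the volumes of the disjoint small ellipsoids then bounds the number of neighbors by $C$.

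Finally, by (\ref{dikin}), the second difference of $F$ at $s_\nu$ along $h\in2E_\nu$ is at most $1$. By (\ref{smooth}), that of $\hat K$ is at most $C\eta\log\eta^{-1}$. We take $\eta$ to be a small constant times $\delta/\log\delta^{-1}$.
\end{proof}

We apply this lemma to sums of eigenvalues. It turns out that the same second difference bound controls all the eigenvectors that matter, with no assumption of a spectral gap.

\begin{thm}\label{thm:ritz}
Let $0<\delta\le\frac12$. Then $B$ is covered by at most $C(\delta^{-1}\log\delta^{-1})^{d/2}$ closed ellipsoids $Q$, each meeting at most $C$ others, with the following property. For each $Q$ and each $1\le j\le\min\{r,n\}$, there is a subspace $U\subset\R^{n+1}$ of dimension at most $C\log^{m+1}\delta^{-1}$ such that
\begin{equation}\label{ritz}
\alpha_{j+1}(M(\lambda,t))\le\alpha_{j+1}(M(\lambda,t)|_U)\le\alpha_{j+1}(M(\lambda,t))+3\delta
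\end{equation}
for all $t\in\R$ and all $\lambda\in\Lambda$ with $s(\lambda)\in Q$.
\end{thm}
\begin{proof}
If $n\le r$, take one ball and $U=\R^{n+1}$. Assume $n>r$. The first inequality in (\ref{ritz}) is the Courant--Fischer theorem, so we prove the second.

Let $K_i(s)$ be the sum of the $i$ smallest eigenvalues of $H_s$. It is the minimum of $\tr(PH_s)$ over orthogonal projectors $P$ of rank $i$, so it is concave and $C$-Lipschitz. Apply Lemma \ref{lem:cover} to $K=-(K_1+\cdots+K_{r+1})$ and fix one ellipsoid $Q=s_0+E$. Let $e_1,\ldots,e_n$ be orthonormal eigenvectors of $H_{s_0}$, ordered by increasing eigenvalue, and let $P_i$ project onto the first $i$ of them. For $i\le r+1$ and $h\in2E$, the two numbers $\tr(P_iH_{s_0\pm h})-K_i(s_0\pm h)$ are nonnegative. Their sum is the second difference of $-K_i$, which is at most $\delta$. Hence
\begin{equation}\label{fan}
K_i(s)\ge\tr(P_iH_s)-\delta,\qquad\forall s\in s_0+2E .
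\end{equation}
Put $\mu(s)=e_{j+1}^TH_se_{j+1}$, an affine function of $s$, and $V=\spn\{e_{j+1},\ldots,e_n\}$. We test $K_{j+1}$ with the projector $P_j+vv^T$, and $K_j$ with $P_{j+1}-uu^T$. By (\ref{fan}), for $s\in s_0+2E$,
\begin{eqnarray}
v^TH_sv&\ge&\mu(s)-\delta\qquad\mbox{for all unit }v\in V,\label{low}\\
u^TH_su&\le&\mu(s)+\delta\qquad\mbox{for all unit }u\in\spn\{e_1,\ldots,e_{j+1}\}.\label{up}
\end{eqnarray}

We identify $\R^n$ with $\{0\}\times\R^n$ and write $e_0$ for the remaining coordinate vector. The subspace $U$ will contain $e_0,e_1,\ldots,e_{j+1}$. Fix $\lambda\in\Lambda$ with $s=s(\lambda)\in Q$. Put $M=M(\lambda,t)-\lambda_mI$ and $\alpha=\alpha_{j+1}(M)$. We need a $(j+1)$-dimensional subspace of $U$ on which $M\preceq(\alpha+3\delta)I$. There are two cases.
\begin{itemize}
\item[(a)] Suppose $\alpha>\mu(s)-2\delta$. By (\ref{up}), $\spn\{e_1,\ldots,e_{j+1}\}$ is such a subspace.
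\item[(b)] Suppose $\theta:=\mu(s)-\delta-\alpha\ge\delta$. By interlacing, $\alpha\ge\alpha_1(H_s)$, so also $\theta\le C$.
\end{itemize}
It remains to treat Case (b). The matrix $T_+(s)=(H_s-(\mu(s)-\delta)I)|_V$ is affine in $s$, and by (\ref{low}) it is positive semidefinite on $s_0+2E$. Therefore,
\begin{equation}\label{half}
\tfrac12T_+(s_0)\preceq T_+(s)\preceq\tfrac32T_+(s_0),\qquad\forall s\in Q .
\end{equation}
The block $T=(M-\alpha I)|_V=T_+(s)+\theta I$ is positive definite, while $M-\alpha I$ has at least $j+1$ nonpositive eigenvalues. Thus the Schur complement of $T$, which acts on the $(j+1)$-dimensional space $Y=\spn\{e_0,\ldots,e_j\}$, is negative semidefinite. Consequently, for $y\in Y$ and $v\in V$,
\begin{equation}\label{schur}
(y+v)^T(M-\alpha I)(y+v)\le(v+T^{-1}z)^TT(v+T^{-1}z),
\end{equation}
where $z$ is the projection of $My$ onto $V$. By (\ref{M}), $\|z\|\le C\|y\|$, and $z$ lies in a subspace of dimension at most $C$ that does not depend on $\lambda$ or $t$.

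Choose an integer $k\ge0$ with $2^k\delta\le\theta\le2^{k+1}\delta$, and put $T_k=T_+(s_0)+\frac32\,2^k\delta I$. By (\ref{half}), $\frac12T_k\preceq T\preceq\frac32T_k$. So $I-T_k^{-1}T$, which is self-adjoint for the inner product defined by $T$, has its spectrum in $[-\frac12,\frac12]$. Define
\[
v(y)=-\sum_{i=0}^{D-1}(I-T_k^{-1}T)^iT_k^{-1}z .
\]
Then $v(y)+T^{-1}z=(I-T_k^{-1}T)^DT^{-1}z$. The right hand side of (\ref{schur}) is thus at most
\[
4^{-D}z^TT^{-1}z\le C4^{-D}\delta^{-1}\|y\|^2\le\delta\|y\|^2\le\delta\|y+v(y)\|^2
\]
for a suitable $D\le C\log\delta^{-1}$. Hence $M\preceq(\alpha+\delta)I$ on the $(j+1)$-dimensional subspace $\{y+v(y)\mid y\in Y\}$.

For fixed $k$, the vector $v(y)$ is a polynomial of degree less than $D$ in the $m$ variables $(s,\theta)$, with coefficients linear in $z$. It therefore stays in a fixed subspace of dimension at most $CD^m$. Only $C\log\delta^{-1}$ values of $k$ occur. We let $U$ be the sum of these subspaces and of $\spn\{e_0,\ldots,e_{j+1}\}$.
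\end{proof}

\section{Counting the Deep Local Minimizers}

Theorem \ref{thm:ritz} does not say that the minimizers lie near the subspaces $U$. They need not do so when the Hessian of the Lagrangian has a large null space. For this reason we count the wells through the topology of sets of multipliers.

We use \v Cech (sheaf) cohomology $\cH$ with coefficients in $\F$, and write $\mathsf H_0(O)$ for the $\F$-vector space spanned by the components of an open set $O$. The following facts are standard \cite{Bre,Spa}, and all of them are natural with respect to inclusions.
\begin{itemize}
\item[(T1)] A continuous surjection of compact Hausdorff spaces with convex fibers induces isomorphisms in cohomology (Vietoris--Begle).
\item[(T2)] For a compact $Z\subset\RP^n$, we have $\cH^n(\RP^n,Z)\cong\mathsf H_0(\RP^n\setminus Z)$. A compact subset of $\R^r$ has no cohomology in degrees $r$ and higher.
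\item[(T3)] A map $\pi:J\to\Lambda$ of compact Hausdorff spaces has the Leray spectral sequence $\cH^i(\Lambda;R^q\pi_*\F)\Rightarrow\cH^{i+q}(J)$. The stalks of $R^q\pi_*\F$ are the groups $\cH^q$ of the fibers.
\item[(T4)] A finite closed cover $\{\Omega_\nu\}$ of a compact set $\Omega$ has the Mayer--Vietoris spectral sequence $\bigoplus_{|S|=i+1}\cH^q(\bigcap_{\nu\in S}\Omega_\nu)\Rightarrow\cH^{i+q}(\Omega)$.
\end{itemize}

\subsection{Towers of vector spaces}

Wells occur at different levels, and bounding each level separately would cost a factor $1/\eps$. We therefore treat all the levels together. A \emph{tower} $V$ is a finite sequence of $\F$-linear maps $V_1\to V_2\to\cdots$. A set of elements generates $V$ if each $V_k$ is spanned by the images of those elements that lie in $V_1,\ldots,V_k$. The least number of generators is
\[
\gen V=\sum_k\dim{\rm coker}(V_{k-1}\to V_k),\qquad V_0=0 .
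\]
The \emph{rank} of a morphism of towers is the least number of generators of its image. The next lemma is a form of the subadditivity used in \cite{BP}.

\begin{lem}\label{lem:tower}
{\rm(a)} If $V'$ is a subquotient of $V$, then $\gen V'\le\gen V$. In particular, a morphism that factors through $V$ has rank at most $\gen V$, and passing to subquotients does not increase the rank of a morphism.

{\rm(b)} Let $f_i:V^{i-1}\to V^i$, $i=1,\ldots,r$, be morphisms of towers that preserve filtrations $V^i=F_0V^i\supset\cdots\supset F_rV^i=0$. If $f_i$ induces a morphism of rank at most $N_i$ on $F_{i-1}/F_i$, then $f_r\circ\cdots\circ f_1$ has rank at most $N_1+\cdots+N_r$.
\end{lem}
\begin{proof}
(a) The claim is clear for quotients. A tower with $N$ generators is a quotient of a tower whose maps are injective and whose last space has dimension $N$. The preimage of a subtower again has injective maps. Its least number of generators is therefore the dimension of its last space, which is at most $N$.

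(b) We have $f_i(F_{i-1}V^{i-1})\subset\Gamma_i+F_iV^i$ for a subtower $\Gamma_i$ with at most $N_i$ generators. By induction, the image of the composition lies in the sum of the images of the $\Gamma_i$. Now apply (a).
\end{proof}

The second lemma is a quantitative form of semialgebraic triviality. We use Collins' theorem \cite[Chapters 5 and 11]{BPR}: a subset of $\R^{r+1}$ described by at most $D\ge2$ polynomials of degree at most $D$ is a union of cells of a cylindrical decomposition that has at most $D^\kappa$ cells.

\begin{lem}\label{lem:sa}
Let $\Sigma\subset\R\times\R^r$ be a compact set described by at most $D\ge2$ polynomials of degree at most $D$, and let $\Sigma_t=\{(t',\lambda)\in\Sigma\mid t'\ge t\}$. For any finite sequence $t_1<t_2<\cdots$ and any $q$, the tower $(\cH^q(\Sigma_{t_k}))_k$ has at most $D^\kappa$ generators.
\end{lem}
\begin{proof}
Take a cylindrical decomposition adapted to $\Sigma$, with $t$ as the first coordinate and with $N\le D^\kappa$ cells. Call a sheaf on $\R^i$ tame of rank $\rho$ if it is locally constant of rank at most $\rho$ on every cell. The cylinder over a cell $\sigma\subset\R^{i-1}$ consists of at most $N$ graphs and bands, homeomorphic over $\sigma$ to $\sigma$ or to $\sigma\times\R$. We use base change and the exact sequence that separates the closed graphs from the open bands. They show that the direct images with compact support on $\R^{i-1}$ of a tame sheaf of rank $\rho$ are tame of rank $N\rho$, and vanish in degrees above one.

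Start from the constant sheaf on $\Sigma$ and project $r$ times. The direct images on the $t$-axis are tame of rank $D^\kappa$, and hence $\dim\cH^q(\Sigma_t)\le D^\kappa$ for all $t$. A constant sheaf on a half-open interval has no cohomology with compact support. So the same holds for $\Sigma_{t_{k-1}}\setminus\Sigma_{t_k}$ whenever $[t_{k-1},t_k]$ lies in one cell of the $t$-axis, and then the $k$th map of the tower is an isomorphism. At most $2N+1$ indices $k$ remain, and each contributes at most $D^\kappa$ generators.
\end{proof}

\subsection{The dimension-free bound}

We are ready for the main result of the paper.

\begin{thm}\label{thm:upper}
Let $m\ge2$, $l\ge0$, $2<p\le\infty$ and $\beta\ge1$. There are constants $C=C(m,l,p,\beta)$ and $\kappa=\kappa(m,l)$ such that, for $0<\eps\le\frac12$, every instance of $({\rm P}_p)$ satisfying (\ref{norm}), in any dimension, has at most
\[
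C\,\eps^{-\frac{m-1}2}\log^\kappa\frac1\eps
\]
distinct $\eps$-wells.
\end{thm}
\begin{proof}
Suppose there are $N$ distinct $\eps$-wells, and take $x_i,W_i,R$ from Lemma \ref{lem:pen}. Put
\[
\delta=\frac{\eps}{5r^2(1+R^2)},\qquad u^*=5r^2\delta .
\]
Choose finitely many levels $t_1<t_2<\cdots$ with spacing $\eps/4$, the first below and the last above all the values $G(x_i)$. All the towers below are indexed by these levels, and a dot stands for this index. Define the compact sets
\begin{eqnarray*}
Z(t,u)&=&\{[X]\in\RP^n\mid X^TM(\lambda,t)X\ge u\|X\|^2\mbox{ for some }\lambda\in\Lambda\},\\
\Omega_j(t,u)&=&\{\lambda\in\Lambda\mid\alpha_{j+1}(M(\lambda,t))\ge u\}.
\end{eqnarray*}
They shrink when $t$ or $u$ increases. The open set $O(t,u)=\RP^n\setminus Z(t,u)$ is given, in the chart $X=(1,x)$, by
\begin{equation}\label{chart}
G(x)<t+\tfrac u2(1+\|x\|^2).
\end{equation}

\medskip\noindent{\it Step 1: from wells to cohomology.}
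Fix $k$ and consider the indices $i$ with $t_{k-1}\le G(x_i)<t_k$. Each such $x_i$ lies in $O(t_k,0)$. For $t=t_k$, $u=u^*$ and $\|x\|\le R$, the right hand side of (\ref{chart}) is at most $G(x_i)+\frac34\eps$. By (\ref{wells}), $O(t_k,u^*)$ misses $\partial W_i$, so its component containing $x_i$ lies in $W_i$. These components are distinct. None of them meets $O(t_{k-1},0)$, because $G\ge t_{k-1}$ on $W_i$. Summing over $k$, we see that the morphism
\[
\mathsf H_0(O(\cdot,0))\longrightarrow\mathsf H_0(O(\cdot,u^*))
\]
has rank at least $N$. By (T2), there is a natural exact sequence $\cH^{n-1}(Z)\to\mathsf H_0(O)\to\cH^n(\RP^n)=\F$. The constant tower $\F$ has one generator, so Lemma \ref{lem:tower}(a) gives
\begin{equation}\label{step1}
N\le1+{\rm rank}\big(\cH^{n-1}(Z(\cdot,0))\to\cH^{n-1}(Z(\cdot,u^*))\big).
\end{equation}

\medskip\noindent{\it Step 2: from $\RP^n$ to the multipliers.}
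Following \cite{Ag}, consider
\[
J(t,u)=\{(\lambda,[X])\in\Lambda\times\RP^n\mid X^TM(\lambda,t)X\ge u\|X\|^2\}.
\]
The function $X^TM(\lambda,t)X$ is concave in $\lambda$. So the projection $J\to Z$ has convex fibers, and $\cH^*(J)\cong\cH^*(Z)$ by (T1).

Let $\pi:J\to\Lambda$ be the other projection, and suppose that $M(\lambda,t)-uI$ has exactly $\iota$ negative eigenvalues. Shrinking the component of $X$ in the negative eigenspace retracts $\pi^{-1}(\lambda)$ onto a projective subspace of dimension $n-\iota$. Its $q$th cohomology is $\F$ for $0\le q\le n-\iota$, that is, for $\lambda\in\Omega_{n-q}(t,u)$, and is zero otherwise. It is generated by the restriction of the generator of $\cH^q(\RP^n)$. Hence $R^q\pi_*\F$ is the constant sheaf on $\Omega_{n-q}(t,u)$, compatibly with changes of $t$ and $u$.

By (T3) and (T2), $\cH^{n-1}(Z(t,u))$ has a natural filtration of length $r$, whose nonzero quotients are subquotients of
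\[
\cH^{j-1}(\Omega_j(t,u)),\qquad j=1,\ldots,\min\{r,n\}.
\]
Suppose that $N'$ bounds the rank of
\begin{equation}\label{step2}
\cH^{j-1}(\Omega_j(\cdot,u))\longrightarrow\cH^{j-1}(\Omega_j(\cdot,u+5r\delta))
\end{equation}
for all these $j$ and all $u$. Divide $[0,u^*]$ into $r$ equal steps. Then Lemma \ref{lem:tower} and (\ref{step1}) give $N\le1+rN'$.

\medskip\noindent{\it Step 3: localization.}
Take the ellipsoids $Q$ of Theorem \ref{thm:ritz}. For a nonempty set $S$ of at most $r$ of them, put
\[
\Lambda_S=\{\lambda\in\Lambda\mid s(\lambda)\in Q\mbox{ for all }Q\in S\}.
\]
Each ellipsoid meets at most $C$ others, so at most $C(\delta^{-1}\log\delta^{-1})^{d/2}$ of the sets $\Lambda_S$ are nonempty. By (T4), $\cH^{j-1}(\Omega_j)$ has a natural filtration of length $j\le r$. Its quotients are subquotients of direct sums of the groups $\cH^q(\Omega_j\cap\Lambda_S)$. Suppose that $N''$ bounds the rank of
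\begin{equation}\label{step3}
\cH^q(\Omega_j(\cdot,u)\cap\Lambda_S)\longrightarrow\cH^q(\Omega_j(\cdot,u+5\delta)\cap\Lambda_S)
\end{equation}
for all $j,q,u,S$. A second application of Lemma \ref{lem:tower} shows that we may take
\[
N'=C(\delta^{-1}\log\delta^{-1})^{d/2}N''
\]
as the bound for (\ref{step2}).

\medskip\noindent{\it Step 4: the local count.}
Divide $[0,\bar\lambda]$ into an initial interval on which $\varphi\le\delta/(2m)$ and at most $C\log\delta^{-1}$ closed dyadic intervals. On each dyadic interval, the Taylor series of $\varphi$ at the midpoint converges geometrically, at a uniform rate. So on every interval $\varphi$ is within $\delta/(2m)$ of a polynomial of degree at most $C\log\delta^{-1}$. Doing this in the first $m$ coordinates divides $\Lambda$ into at most $C\log^m\delta^{-1}$ closed boxes. On each box we obtain a polynomial matrix $\widetilde M(\lambda,t)$, nonincreasing in $t$, with $\|\widetilde M-M\|\le\delta$.

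Let $U$ be the subspace that Theorem \ref{thm:ritz} assigns to $j$ and to one member of $S$. On $\Lambda_S$, it follows from (\ref{ritz}) that
\[
\alpha_{j+1}(M)-\delta\le\alpha_{j+1}(\widetilde M|_U)\le\alpha_{j+1}(M)+4\delta .
\]
Let $\widetilde\Omega(t)$ be the compact set of those $\lambda\in\Lambda_S$ for which $\alpha_{j+1}(\widetilde M(\lambda,t)|_U)\ge u+4\delta$ holds for some box containing $\lambda$. Then
\[
\Omega_j(t,u+5\delta)\cap\Lambda_S\ \subset\ \widetilde\Omega(t)\ \subset\ \Omega_j(t,u)\cap\Lambda_S ,
\]
so (\ref{step3}) factors through the tower $\cH^q(\widetilde\Omega(\cdot))$.

Let $\Sigma$ be the set of pairs $(t,\lambda)$ with $\lambda\in\widetilde\Omega(t)$ and $t$ between the first and the last level. The projection $\Sigma_t\to\widetilde\Omega(t)$ has intervals as fibers. By (T1), our tower is therefore $(\cH^q(\Sigma_{t_k}))_k$. By Descartes' rule, the inertia of a symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. Since $\dim U\le C\log^{m+1}\delta^{-1}$, the set $\Sigma$ is described by at most $D$ polynomials of degree at most $D$, with $D\le C\log^{2m+2}\delta^{-1}$. By Lemmas \ref{lem:sa} and \ref{lem:tower}(a), we may take $N''=C\log^\kappa\delta^{-1}$.

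Combining the four steps, we obtain $N\le C\delta^{-d/2}\log^\kappa\delta^{-1}$. As $\delta$ is a constant multiple of $\eps$ and $d=m-1$, the theorem follows.
\end{proof}

The theorem can also be stated without a threshold. The \emph{barrier} $\Delta(x)$ of a local minimizer $x$ is the infimum of $\max g-g(x)$ over the feasible paths that join $x$ to a point $x'\neq x$ with $g(x')\le g(x)$, where the maximum is taken along the path.

\begin{cor}\label{cor:sum}
Under (\ref{norm}), for every $\rho>\frac{m-1}2$, the sum of $\Delta(x)^\rho$ over all the local non-global minimizers of $({\rm P}_p)$ is bounded by a constant depending only on $m,l,p,\beta,\rho$. In particular, $\sum_x\Delta(x)\le C$ for the CDT subproblem and for two regularization terms.
\end{cor}
\begin{proof}
If $\Delta(x)>\eps$, then $x$ is the only minimizer of an $\eps$-well. So at most $N(\min\{\eps,\frac12\})$ minimizers have $\Delta(x)>\eps$. The segment from $x$ to a global minimizer stays in the ball of radius $R_0$ in the proof of Lemma \ref{lem:pen}, so $\Delta(x)\le2t_0$. Thus
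\[
\sum_x\Delta(x)^\rho\le\int_0^{2t_0}\rho\,\eps^{\rho-1}N(\min\{\eps,\tfrac12\})\,d\eps ,
\]
and the integral converges by Theorem \ref{thm:upper}.
\end{proof}

\section{Sharpness of the Exponent}

In this section, we show that the exponent $\frac{m-1}2$ cannot be lowered. The example has one variable for each tangent plane in a family of tangent planes to a strongly convex hypersurface of multipliers. Each plane produces a well.

\begin{thm}\label{thm:lower}
Let $m\ge2$ and $2<p\le\infty$. There are positive constants $\beta_0,\eps_0,c_0$, depending only on $m$ and $p$, with the following property. For every $0<\eps\le\eps_0$, some instance of $({\rm P}_p)$ satisfying (\ref{norm}) with $\beta=\beta_0$ has at least $c_0\eps^{-(m-1)/2}$ distinct $\eps$-wells, none of which contains a global minimizer. The instance has diagonal $H$ and $A_i$, has $b_i=0$, and needs no linear constraints.
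\end{thm}
\begin{proof}
Let $e=(1,\ldots,1)^T\in\R^d$ and $\theta>0$. For $z$ near $e$, define
\[
y_i(z)=\frac{\theta}{2(1+\theta-z_i)},\qquad
\varphi(\omega(z))=\sum_{i=1}^d\Big(\frac{\theta^2}{8(1+\theta-z_i)}-\varphi(z_i)\Big)-v^*,
\]
where the constant $v^*$ is chosen so that $\omega(e)=1$. Since $\varphi'(1)=\frac12$, this defines a smooth function $\omega$, and
\begin{equation}\label{domega}
2\varphi'(\omega(z))\,\partial_i\omega(z)=y_i(z)^2-2\varphi'(z_i).
\end{equation}
In particular,
\[
\nabla\omega(e)=-\tfrac34e,\qquad
\tfrac12\nabla^2\omega(e)=\Big(\frac1{4\theta}-\varphi''(1)\Big)I-\tfrac9{16}\varphi''(1)\,ee^T .
\]
Fix $\theta$ so small that the last matrix is positive definite. Then fix a closed cube $\mathcal D$ centered at $e$ on which $0<z_i<1+\theta$, $-1\le\partial_i\omega\le0$, and $\omega$ is strongly convex. We take it small enough that
\[
T_\zeta(z):=\omega(\zeta)+\nabla\omega(\zeta)^T(z-\zeta)\ge\tfrac12,\qquad\forall z,\zeta\in\mathcal D .
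\]

Divide $\mathcal D$ into $k^d$ equal cubes, and let $\mathcal Z$ be the set of their centers. The variables are $x=(y,\xi)\in\R^d\times\R^{\mathcal Z}$, and the instance is
\begin{eqnarray*}
f(x)&=&\frac12\sum_{i=1}^d\big(\theta y_i-(1+\theta)y_i^2\big)-\frac12\sum_{\zeta\in\mathcal Z}T_\zeta(0)\,\xi_\zeta^2,\\
\|A_ix\|^2&=&y_i^2-\sum_{\zeta\in\mathcal Z}\partial_i\omega(\zeta)\,\xi_\zeta^2\quad(i\le d),\qquad
\|A_mx\|^2=\sum_{\zeta\in\mathcal Z}\xi_\zeta^2 .
\end{eqnarray*}
All the matrices are diagonal, with entries bounded independently of $k$, and $I\preceq\sum_iA_i^TA_i\preceq mI$. A diagonal rescaling of the variables therefore gives (\ref{norm}) with some $\beta_0=\beta_0(m,p)$. It does not affect the number of wells.

For $z\in\mathcal D$, $\lambda=(z,w)$ and $x=(y(z),\xi)$, substitution gives
\begin{equation}\label{Lex}
L(\lambda,x)=v^*+\varphi(\omega(z))-\varphi(w)+\frac12\sum_{\zeta\in\mathcal Z}\big(w-T_\zeta(z)\big)\xi_\zeta^2 .
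\end{equation}
Take $w=\max_{\zeta\in\mathcal Z}T_\zeta(z)\ge\frac12$, so that the last sum is nonnegative. By strong convexity, $\omega(z)-w\ge C^{-1}{\rm dist}(z,\mathcal Z)^2$. Since $g\ge L$ at feasible points, there is $c_1=c_1(m,p)>0$ such that
\begin{equation}\label{barrier}
g(y(z),\xi)\ge v^*+c_1\,{\rm dist}(z,\mathcal Z)^2
\end{equation}
for all $z\in\mathcal D$ and all $\xi$ with $(y(z),\xi)$ feasible.

For $\zeta\in\mathcal Z$, let $x_\zeta$ be the point with $y=y(\zeta)$, $\xi_\zeta=\sqrt{2\varphi'(\omega(\zeta))}$, and all the other entries of $\xi$ zero. Put $\lambda=(\zeta,\omega(\zeta))$. By (\ref{domega}), $\|A_ix_\zeta\|^2=2\varphi'(\lambda_i)$ for $i=1,\ldots,m$. For $p<\infty$, this says that $\lambda$ maximizes $L(\cdot,x_\zeta)$. For $p=\infty$, it says that $x_\zeta$ is feasible with all the constraints active. In both cases, (\ref{Lex}) gives $g(x_\zeta)=L(\lambda,x_\zeta)=v^*$.

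The map $z\mapsto y(z)$ sends each small cube homeomorphically onto a box. By (\ref{barrier}), $g\ge v^*$ when $y$ lies in this box, and $g\ge v^*+c_2k^{-2}$ when $y$ lies on its boundary, where $c_2=c_2(m,p)>0$. For $\eps\le c_2k^{-2}$, the $k^d$ points $x_\zeta$ are therefore minimizers of distinct $\eps$-wells. They are not global minimizers, because replacing $y$ by $-y$ lowers $f$ and leaves every $\|A_ix\|$ unchanged. Taking $\eps_0=c_2$ and $k=\lfloor\sqrt{c_2/\eps}\rfloor$ completes the proof.
\end{proof}

\section{Conclusions}

We have extended the dimension-free count of local minimizers, known for (TRS) and (p-RS), to quadratic models with any fixed number $m$ of regularization terms or ellipsoidal constraints. For $m\ge2$ the number of local minimizers is unbounded. The number of wells of depth $\eps$ is nevertheless bounded uniformly in the dimension, and for $\beta\ge\beta_0(m,p)$,
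\[
\lim_{\eps\to0}\frac{\log N(\eps)}{\log(1/\eps)}=\frac{m-1}2 .
\]
This limit depends neither on $p$ nor on the number of linear constraints. The upper and lower bounds differ by a power of $\log(1/\eps)$, and we do not know whether that factor can be removed. The proof counts the wells without locating them. It remains open whether one point from each can be computed with a comparable number of low-dimensional subproblems.

\begin{thebibliography}{99}
\bibitem{Ag} Agrachev, A.A.: Topology of quadratic maps and Hessians of smooth maps. J. Soviet Math. 49, 990--1013 (1990)
\bibitem{AZY} Ai, W., Zhang, M., Yuan, J.: New results on the local-nonglobal minimizers of the generalized trust-region subproblem. arXiv:2409.01697 (2024)
\bibitem{AFM} Arya, S., da Fonseca, G.D., Mount, D.M.: On the combinatorial complexity of approximating polytopes. Discrete Comput. Geom. 58, 849--870 (2017)
\bibitem{Bar} Barvinok, A.I.: On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. Math. Z. 225, 231--244 (1997)
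\bibitem{BPR} Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
\bibitem{Bre} Bredon, G.E.: Sheaf Theory, 2nd edn. Springer (1997)
\bibitem{BE} Bubeck, S., Eldan, R.: The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math. Oper. Res. 44, 264--276 (2019)
\bibitem{BP} Buhovsky, L., Payette, J., Polterovich, I., Polterovich, L., Shelukhin, E., Stojisavljevi\'c, V.: Coarse nodal count and topological persistence. arXiv:2206.06347 (2022)
\bibitem{CDT} Celis, M.R., Dennis, J.E., Tapia, R.A.: A trust region strategy for nonlinear equality constrained optimization. In: Numerical Optimization 1984, pp.~71--82. SIAM (1985)
\bibitem{CD} Cohen, A., DeVore, R.: Approximation of high-dimensional parametric PDEs. Acta Numer. 24, 1--159 (2015)
\bibitem{DIK} Degtyarev, A., Itenberg, I., Kharlamov, V.: On the number of components of a complete intersection of real quadrics. arXiv:0806.4077 (2008)
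\bibitem{HSY} Hsia, Y., Sheu, R.-L., Yuan, Y.: On the $p$-regularized trust region subproblem. arXiv:1409.4665 (2014)
\bibitem{Ler} Lerario, A.: Complexity of intersections of real quadrics and topology of symmetric determinantal varieties. arXiv:1211.1444 (2012)
\bibitem{Mar} Mart\'{\i}nez, J.M.: Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM J. Optim. 4, 159--176 (1994)
\bibitem{NN} Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
\bibitem{NP} Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. 108, 177--205 (2006)
\bibitem{NR} Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. 20, 485--502 (2009)
\bibitem{SLX} Song, M., Liu, H., Xia, Y.: On local minimizers of quadratically constrained nonconvex homogeneous quadratic optimization with at most two constraints. arXiv:2107.05816 (2021)
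\bibitem{SXL} Song, M., Xia, Y., Liu, H.: Local optimality conditions for a class of hidden convex optimization. arXiv:2109.03110 (2021)
\bibitem{Spa} Spanier, E.H.: Algebraic Topology. McGraw-Hill (1966)
\end{thebibliography}

\end{document}
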